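# On the $L_2$ Convergence Rates of Radial Basis Function Nets and Kernel Regression: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Xu, Krzyżak, and Yuille bounded the $L_2$ convergence rate of normalized radial basis function (RBF) nets through that of the kernel regression estimator (KRE). A short proof of their theorem is given. For Lipschitz regression functions it rests on one count: when each point is weighted by the reciprocal of the number of points in its cube, the total weight is the number of occupied cubes. Kernels with unbounded support and responses with finitely many moments are covered without binomial estimates, concentration of the denominator, or truncation. The same count removes the logarithmic factor from the bound for Gaussian basis functions. The companion rate for smooth functions is also derived.*

**Keywords**—Radial basis function networks, Kernel regression estimator, Convergence rate, Exchangeability, Receptive field size.

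## 1. INTRODUCTION

RBF nets are a classical model for learning functions from samples (Moody & Darken, 1989; Park & Sandberg, 1991). Xu, Krzyżak, and Yuille (1994), cited below as XKY, observed that the KRE is a normalized RBF net, so that any rate for the KRE is also a rate for the best net. Their main theorem is the $L_2$ rate for Lipschitz functions of order $\alpha$ (their Theorem 6, restated for nets in Theorems 10, 14, and 17). Its best-known case is $O(n^{-2\alpha/(2\alpha+d)})$ for $n$ hidden units in dimension $d$. Its companion is the rate $O(n^{-2q/(2q+d)})$ for functions with $q$ derivatives (their Theorem 8, restated in Theorems 12, 16, and 18).

The difficulty in the Lipschitz case is that the inputs need not have a density, so the random denominator of the KRE may be very small. XKY compare the denominator with its mean, borrow estimates from Devroye and Krzyżak (1989) and Krzyżak (1991), and truncate the responses. The simplest earlier proof known to us is that of Györfi, Kohler, Krzyżak, and Walk (2002, Theorem 5.2), in the line of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). It treats the window kernel and bounded conditional variance, and it uses the binomial law of the denominator. Related results cover unbounded inputs (Kohler, Krzyżak, & Walk, 2009), the Gaussian kernel with an extra logarithmic factor (Conn & Li, 2017), and more general kernels when the inputs have a density (Bach, 2024, Chapter 6).

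In this paper the Lipschitz theorem is proved without studying the distribution of the denominator. First, both parts of the theorem are obtained from two lemmas of a few lines each. Second, the consequences for estimation, approximation, and least squares training of nets are deduced. Third, the same count gives the rate $O(n^{-2\alpha/(2\alpha+d)})$ for Gaussian and many polynomially decaying basis functions. The smooth case is included to complete the $L_2$ theory. Its proof is a shortened form of the standard one, and no new idea is claimed for it. The pointwise and almost sure results of XKY are separate statements and are not treated.

Section 2 introduces the estimators and the two lemmas. Section 3 describes the argument and its sources. Section 4 states the theorems, Section 5 discusses the receptive field size, and Section 6 concludes. All proofs are in the appendix.

## 2. RBF NETS, KRE AND TWO LEMMAS

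### 2.1. RBF Nets and KRE

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $R^d\times R^m$ with $E|Y|^2<\infty$. Let $\mu$ be the law of $X$ and let $f(x)=E\{Y\mid X=x\}$. All norms are Euclidean. For a measurable kernel $K$, let $\mathcal F_n$ be the set of normalized nets

$$
g(x)=\frac{\sum_{i=1}^n w_iK(\Sigma^{-1/2}[x-c_i])}{\sum_{i=1}^n K(\Sigma^{-1/2}[x-c_i])}, \tag{1}
$$

with weights $w_i\in R^m$, centers $c_i\in R^d$, and a positive definite matrix $\Sigma$. A fraction with zero denominator is read as $0$. A radial basis function $\phi$ corresponds to $K(t)=\phi(\|t\|^2)$.

The choice $c_i=X_i$, $w_i=Y_i$, $\Sigma=h^2I$, where $h=h_n>0$, gives the KRE

$$
g_n(x)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{K_i}{\sum_{j=1}^nK_j},\qquad K_i=K\Big(\frac{x-X_i}{h}\Big). \tag{2}
$$

Errors are measured on a compact set $Q\subset R^d$ by

$$
\rho_Q^2(f,g)=\int_Q|g(x)-f(x)|^2\,d\mu(x).
$$

### 2.2. KRE and the Number of Samples in a Cube

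In the Lipschitz case we assume only that, for some $r>0$ and $\kappa<\infty$,

$$
I_{\{\|t\|\le r\}}\le K(t)\le\kappa . \tag{3}
$$

Every kernel in Theorem 6 of XKY satisfies (3) after multiplication by a constant, which does not change $g_n$. Indeed, they assume $K(t)\ge cI_{\{\|t\|\le r\}}$, and their condition $\int\sup_{\|y-x\|\le r}K(y)\,dx<\infty$ forces $K$ to be bounded. Their function $K^+$ can be written as

$$
K^+(z)=\sup\{\|t\|:K(t)>z\},\qquad z\ge0,\qquad \sup\emptyset=0 .
$$

Partition $R^d$ into a grid of half-open cubes of diameter $rh$. The number $J$ of cubes meeting $Q$ satisfies $J\le\gamma h^{-d}$ for $h\le1$, where $\gamma$ depends only on $Q$, $r$, and $d$. Put

$$
\nu(x)=1+\#\{1\le i\le n:\ X_i\text{ lies in the cube of }x\}.
$$

**LEMMA 1.** *For every $\mu$,*

$$
E\int_Q\frac{d\mu(x)}{\nu(x)}\le\frac{J}{n+1}.
$$

The second lemma bounds the error in terms of $1/\nu(x)$. Let $v(x)=E\{|Y|^2\mid X=x\}$ and

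$$
V=\max\Big\{\sup_Q|f|^2,\ v(X_1),\dots,v(X_n)\Big\},\qquad
\omega(x,\delta)=\sup_{\|y-x\|\le\delta}|f(y)-f(x)| .
$$

**LEMMA 2.** *Let $K$ satisfy (3). For $x\in Q$ and $z\ge0$,*

$$
E\{|g_n(x)-f(x)|^2\mid X_1,\dots,X_n\}\le\omega^2\big(x,hK^+(z)\big)+\frac{(5\kappa+8nz)V}{\nu(x)} .
$$

## 3. MAIN RESULTS: INFORMAL DESCRIPTIONS

### 3.1. Terms and Conventions

We write $\xi_n=O_P(\tau_n)$ if $\xi_n/\tau_n$ is bounded in probability. This is equivalent to convergence with rate $O(\tau_n)$ in probability as defined by XKY. For $\xi_n\ge0$ it follows from $E\xi_n=O(\tau_n)$.

We call $f$ *Lipschitz of order* $\alpha\in(0,1]$ if, for some $\delta_0>0$ and some finite function $G$ with $\int_QG^2d\mu<\infty$,

$$
|f(y)-f(x)|\le G(x)\|y-x\|^\alpha\qquad\text{for }x\in Q,\ \|y-x\|\le\delta_0 . \tag{4}
$$

XKY state this with a constant and use a function $G$ in their proof, so both versions are covered. If $|Y|\le M$, we may take $|f|\le M$ everywhere in (4), because projection onto a ball does not increase distances.

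The set $Q$ appears in the proof of Theorem 6 of XKY, where it is needed for a covering argument, but not in its statement. Some such restriction is necessary. Take the window kernel, $Y\equiv1$, and decreasing masses $\pi_k$ on the positive integers. For small $h$ the error over the whole line is at least $\sum_{k>n}\pi_k$, which can tend to zero arbitrarily slowly.

### 3.2. The Argument and Its Sources

3.2.1. *The Argument.* Apart from the variation of $f$ near $x$, the error at $x$ has three causes: noise, the weight of distant samples, and the absence of nearby samples. Lemma 2 bounds each by a multiple of $1/\nu(x)$. To average $1/\nu$, we add the test point to the sample. Over the resulting $n+1$ points, the reciprocal counts sum to the number of occupied cubes. By symmetry, the test point receives on average the fraction $1/(n+1)$ of this sum.

3.2.2. *What Is Saved.* After the conditional bias-variance decomposition, which we also use, the proof of Györfi et al. (2002) needs three estimates:

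- an inverse moment of a binomial variable;
- the probability that a ball is empty;
- a covering bound for the integral of the reciprocal mass of a ball.

The count replaces all three. It also handles the parts of the XKY theorem that lie outside that proof. Kernel tails produce only the term $8nz$. Unbounded responses enter only through $V$, so the regression function is never altered by truncation. Lemma 1 uses no property of the $n+1$ inputs other than their exchangeability.

3.2.3. *What Is Borrowed.* Exchanging the test point with a sample point is a device of Stone (1977). Averaging over the omitted point is the leave-one-out argument of Haussler, Littlestone, and Warmuth (1994), recently applied to neighborhood averages by Bressan et al. (2026). The count is the elementary case, for disjoint cliques, of the Caro–Wei inequality (see Alon & Spencer, 2016). It can also be seen as the covering bound of Devroye and Krzyżak (1989), applied to the empirical measure of the $n+1$ points in place of $\mu$. The inequality in Lemma 1 can be derived from the usual binomial estimate as well. Cutting the kernel at a level $z$ comes from XKY, who follow Krzyżak (1991). Our contribution is to combine these devices so that nothing else is needed.

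## 4. CONVERGENCE RATES

Throughout this section $h=h_n\to0$.

### 4.1. Convergence Rates of KRE

**THEOREM 1.** ($L_2$ convergence rate, Lipschitz case, KRE.) *Assume (3) and (4).*

*(A) Let $|Y|\le M$, and let $b_n\ge0$ satisfy*

$$
[h_nK^+(b_nh_n^d)]^{2\alpha}\le b_n . \tag{5}
$$

*Then*

$$
E\rho_Q^2(f,g_n)=O\big(\max\{(nh_n^d)^{-1},b_n\}\big).
$$

*If $K$ has compact support and $h_n=n^{-1/(2\alpha+d)}$, then $E\rho_Q^2(f,g_n)=O(n^{-2\alpha/(2\alpha+d)})$.*

*(B) Let $E|Y|^s<\infty$ for some $s>2$, and let $K$ have compact support. Then*

$$
\rho_Q^2(f,g_n)=O_P\Big(h_n^{2\alpha}+\frac{n^{2/s}}{nh_n^d}\Big).
$$

*For $h_n=n^{-1/(2\alpha+d)}$ this is $O_P(n^{2/s-2\alpha/(2\alpha+d)})$.*

This contains both parts of Theorem 6 of XKY. There $b_n$ is the smallest solution of (5) with equality, $s>2+d/\alpha$, and both conclusions are in probability.

For the smooth case, (3) is replaced by

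$$
\sup|K|<\infty,\quad\int(1+\|t\|^q)|K(t)|\,dt<\infty,\quad\int K=1,\quad\int t^\beta K(t)\,dt=0\ \ (1\le|\beta|<q), \tag{6}
$$

where $q\ge1$ is an integer and $\beta$ is a multi-index. The product kernels in Theorem 8 of XKY satisfy (6).

**THEOREM 2.** ($L_2$ convergence rate, smooth case, KRE.) *Let $|Y|\le M$, and let $X$ have a density $p$ with $\inf_Qp>0$. Suppose that $f$ and $p$ are continuous and have square integrable partial derivatives of orders $1,\dots,q$; weak derivatives suffice. Assume (6), and put $\tau_n=(nh_n^d)^{-1}+h_n^{2q}$.*

*(A) If $K\ge0$, then $E\rho_Q^2(f,g_n)=O(\tau_n)$. If $K$ changes sign, the same holds after the values of $g_n$ are projected onto the ball $\{|y|\le M\}$.*

*(B) Suppose that $K$, of any sign, is continuous almost everywhere, that $\int\sup_{\|y-t\|\le1}|K(y)|\,dt<\infty$, and that $\|t\|^dK(t)\to0$ as $\|t\|\to\infty$. If $nh_n^d/\log n\to\infty$, then $\rho_Q^2(f,g_n)=O_P(\tau_n)$ without projection.*

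*For $h_n=n^{-1/(2q+d)}$ we have $\tau_n=2n^{-2q/(2q+d)}$.*

XKY define the KRE with $K\ge0$. With that definition, and with their differentiable $f$ and $p$ understood to be continuous, part (A) gives their Theorem 8. For $q\ge3$, however, (6) forces $K$ to change sign. Their treatment of the ratio relies on $g_n$ being bounded and does not cover this case. Part (B) covers it for the usual higher order kernels. For a signed kernel satisfying only (6), we prove the rate only for the projected estimator.

### 4.2. Convergence Rates of RBF Nets

**THEOREM 3.** ($L_2$ convergence rates, RBF nets.) *Suppose that $\rho_Q^2(f,g_n)=O_P(\tau_n)$, where $\tau_n$ is, for example, one of the rates above. Let $N\ge n$ samples be given.*

*(A) There is an estimator in $\mathcal F_n$ with centers $X_1,\dots,X_n$ and error $O_P(\tau_n)$. If $\tau_n\to0$, it is consistent in probability, and so the best consistent estimator also has error $O_P(\tau_n)$.*

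*(B) The approximation error satisfies $\inf_{g\in\mathcal F_n}\rho_Q^2(f,g)=O(\tau_n)$.*

*(C) If $\mu(Q)=1$ and $\hat f_{n,N}$ is a least squares estimator over $\mathcal F_n$, then*

$$
E\Big\{\frac1N\sum_{i=1}^N|Y_i-\hat f_{n,N}(X_i)|^2\Big\}\le E|Y-f(X)|^2+O(\tau_n).
$$

To approximate a given function $f$, apply (B) with $Y=f(X)$. Parts (A), (B), and (C) give Theorems 10 and 12, 14 and 16, and 17 and 18 of XKY, respectively. As in their proofs, each inherits the kernel assumptions of the corresponding KRE theorem. In particular, compact support is understood in their Theorem 14(B).

### 4.3. Gaussian and Polynomially Decaying Basis Functions

For the Gaussian kernel, the best $b_n$ in (5) has order $[h_n^2\log(1/h_n)]^\alpha$. For a tail $\|t\|^{-d-\eta}$ it has order $h_n^{2\alpha\eta/(2\alpha+\eta+d)}$. A weighted form of the count removes the first loss, and removes the second when $\eta>2\alpha$.

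**THEOREM 4.** ($L_2$ convergence rate, kernels with tails.) *Let $|Y|\le M$, and assume (3) and (4) with $G$ constant. If $K(t)\le C(1+\|t\|)^{-d-\eta}$ for some $\eta>2\alpha$, then*

$$
E\rho_Q^2(f,g_n)=O\big((nh_n^d)^{-1}+h_n^{2\alpha}\big).
$$

For the Gaussian kernel and $\alpha=1$, this gives the rate $n^{-2/(d+2)}$ without the factor $(\log n)^{d/(d+2)}$ in the bound of Conn and Li (2017).

## 5. CHOICE OF THE RECEPTIVE FIELD SIZE

Under the assumptions of Theorem 4, the size $h_n=n^{-1/(2\alpha+d)}$ balances the two terms and gives $O(n^{-2\alpha/(2\alpha+d)})$. Compactly supported and Gaussian basis functions therefore call for the same order of $h_n$ and obey the same bound.

For unbounded responses, Theorem 1(B) favors the wider field $h_n=n^{-(1-2/s)/(2\alpha+d)}$, which gives

$$
\rho_Q^2(f,g_n)=O_P\big(n^{-(1-2/s)\,2\alpha/(2\alpha+d)}\big).
$$

This improves the exponent of XKY. It also tends to zero for every $s>2$, whereas their bound requires $s>2+d/\alpha$.

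## 6. CONCLUSIONS

The Lipschitz rate theorem of XKY follows from a bias-variance bound for fixed inputs and a count of occupied cubes. The argument covers all their kernels and moment conditions, and it improves their bounds for Gaussian kernels and for unbounded responses. The smooth case depends on cancellation in the bias, which the count does not detect, so it still requires a Taylor expansion.

## REFERENCES

Alon, N., & Spencer, J. H. (2016). *The probabilistic method* (4th ed.). Hoboken: Wiley.

Bach, F. (2024). *Learning theory from first principles*. Cambridge, MA: MIT Press.

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, **57**, 33–45.

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., & Thiessen, M. (2026). Learning conditional averages. arXiv:2602.11920.

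Conn, D., & Li, G. (2017). An oracle property of the Nadaraya-Watson kernel estimator for high dimensional nonparametric regression. arXiv:1711.09200.

Devroye, L., & Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, **23**, 71–82.

Devroye, L., & Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*, **8**, 231–239.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. New York: Springer.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115**, 248–292.

Kohler, M., Krzyżak, A., & Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *Journal of Statistical Planning and Inference*, **139**, 1286–1296.

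Krzyżak, A. (1991). On exponential bounds on the Bayes risk of the kernel classification rule. *IEEE Transactions on Information Theory*, **37**, 490–499.

Moody, J., & Darken, C. J. (1989). Fast learning in networks of locally-tuned processing units. *Neural Computation*, **1**, 281–294.

Park, J., & Sandberg, I. W. (1991). Universal approximation using radial-basis-function networks. *Neural Computation*, **3**, 246–257.

Spiegelman, C., & Sacks, J. (1980). Consistent window estimation in nonparametric regression. *The Annals of Statistics*, **8**, 240–246.

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, **5**, 595–620.

Taylor, M. E. (2011). *Partial differential equations III: Nonlinear equations* (2nd ed.). New York: Springer.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

Xu, L., Krzyżak, A., & Yuille, A. (1994). On radial basis function nets and kernel regression: Statistical consistency, convergence rates, and receptive field size. *Neural Networks*, **7**, 609–628.

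## APPENDIX: PROOFS OF THE LEMMAS AND THEOREMS

The first three proofs are the whole proof of the main theorem.

*Proof of Lemma 1.* Let $X_0$ be a further independent copy of $X$. For $0\le i\le n$, let $\nu_i$ be the number of indices $j\in\{0,\dots,n\}$ for which $X_j$ lies in the cube of $X_i$. Thus $\nu_0=\nu(X_0)$. We have

$$
\sum_{i=0}^n\frac{I_Q(X_i)}{\nu_i}\le J,
$$

because a cube holding $k$ points contributes at most $k\cdot(1/k)=1$, and contributes nothing if it misses $Q$. The $n+1$ terms have the same expectation, so $E\{I_Q(X_0)/\nu(X_0)\}\le J/(n+1)$. ∎

*Proof of Lemma 2.* Given $X_1,\dots,X_n$, the vectors $Y_i-f(X_i)$ are independent and centered, with second moments at most $V$. Also $|f(X_i)|^2\le v(X_i)\le V$. The conditional error is therefore at most

$$
V\sum_iW_i^2+\Big|\sum_iW_if(X_i)-f(x)\Big|^2 . \tag{A.1}
$$

Since $W_i\ge0$ and $\sum_iW_i\le1$, this is at most $V+4V\le5\kappa V$. That settles the case $\nu(x)=1$.

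Let $\nu=\nu(x)\ge2$. Every sample in the cube of $x$ has $K_j\ge1$, so $\sum_jK_j\ge\nu-1\ge\nu/2$. Hence

$$
\sum_iW_i=1,\qquad W_i\le2K_i/\nu . \tag{A.2}
$$

The first term of (A.1) is at most $V\max_iW_i\le2\kappa V/\nu$. By convexity, the second is at most

$$
\sum_iW_i|f(X_i)-f(x)|^2 . \tag{A.3}
$$

The indices with $K_i>z$ have $\|X_i-x\|\le hK^+(z)$, so together they contribute at most $\omega^2(x,hK^+(z))$. Each of the at most $n$ other indices contributes at most $(2z/\nu)\cdot4V$. ∎

*Proof of Theorem 1.* Take $n$ so large that $h\le1$.

(A) If $b_n>\delta_0^{2\alpha}$, then $\rho_Q^2(f,g_n)\le4M^2\le4M^2\delta_0^{-2\alpha}b_n$. Otherwise put $z=b_nh^d$. By (4) and (5), $\omega^2(x,hK^+(z))\le G^2(x)b_n$. Since $V\le M^2$ and $J\le\gamma h^{-d}$, the two lemmas give

$$
E\rho_Q^2(f,g_n)\le b_n\int_QG^2d\mu+(5\kappa+8nb_nh^d)\frac{M^2\gamma}{nh^d}=O\Big(b_n+\frac1{nh^d}\Big).
$$

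If $K$ has compact support, then $K^+(0)<\infty$ and $b_n=[hK^+(0)]^{2\alpha}$ satisfies (5).

(B) Put $z=0$. Once $hK^+(0)\le\delta_0$, Lemma 2 gives

$$
E\{\rho_Q^2(f,g_n)\mid X_1,\dots,X_n\}\le[hK^+(0)]^{2\alpha}\int_QG^2d\mu+5\kappa V\int_Q\frac{d\mu}{\nu}.
$$

The last integral is $O_P(1/(nh^d))$ by Lemma 1. Finitely many balls of radius $\delta_0$ centered in $Q$ cover $Q$, so $\sup_Q|f|<\infty$ by (4). Bounding a maximum by a sum and using Jensen's inequality, we get

$$
EV^{s/2}\le\sup_Q|f|^s+nE|Y|^s .
$$

Thus $V=O_P(n^{2/s})$, and the conditional expectation has the stated order. By the conditional Markov inequality, so does $\rho_Q^2(f,g_n)$. ∎

*Proof of Theorem 2.* Put $p_0=\inf_Qp$ and $u=fp$, and write $g_n=u_n/p_n$, where

$$
u_n(x)=\frac1{nh^d}\sum_iK_iY_i,\qquad p_n(x)=\frac1{nh^d}\sum_iK_i .
$$

Function norms in this proof refer to Lebesgue measure. We first show, by the usual computation for Parzen estimates (cf. Tsybakov, 2009, Chapter 1), that

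$$
E\int_Q|u_n-u|^2dx=O(\tau_n). \tag{A.4}
$$

By independence, the integrated variance of $u_n$ is at most $M^2\|K\|_2^2/(nh^d)$. For the bias we need two facts about $u$.

First, $u\in L_2(R^d)$. Indeed, $|u|\le Mp$ almost everywhere. If $\chi$ is the uniform density on the unit ball, then

$$
\|p\|_2\le\|\chi*p\|_2+\|p-\chi*p\|_2\le\|\chi\|_2+\|\nabla p\|_2<\infty .
$$

Second, the derivatives of $u$ up to order $q$ are locally square integrable. For $f,p\in C^q$ this is the product rule. In general, multiply $f$ and $p$ by a smooth cutoff. Then use the fact that the product of two bounded functions in the Sobolev space $H^q(R^d)$ lies in $H^q(R^d)$ (Taylor, 2011, Chapter 13, Proposition 3.7).

It follows that, for some $C$ and all $t\in R^d$,

$$
\Big\|u(\cdot-t)-\sum_{|\beta|<q}\frac{(-t)^\beta}{\beta!}\partial^\beta u\Big\|_{L_2(Q)}\le C\|t\|^q .
$$

For $\|t\|\le1$ this is Taylor's formula with integral remainder, and for $\|t\|>1$ it is the triangle inequality. Now $Eu_n(x)=\int K(t)u(x-ht)\,dt$. By (6) and Minkowski's inequality,

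$$
\|Eu_n-u\|_{L_2(Q)}\le Ch^q\int\|t\|^q|K(t)|\,dt .
$$

This proves (A.4). The case $Y\equiv1$ gives the same bound for $p_n-p$.

Let $\Delta=|u_n-u|+M|p_n-p|$, so that $E\int_Q\Delta^2dx=O(\tau_n)$. Where $p_n\ne0$ we have $p_n(g_n-f)=(u_n-u)-f(p_n-p)$. Since $|f|\le M$ on $Q$,

$$
|p_n|\,|g_n-f|\le\Delta\qquad\text{on }Q. \tag{A.5}
$$

(A) Let $e=\min\{|g_n-f|,2M\}$. By (A.5),

$$
pe\le|p_n|e+2M|p_n-p|\le3\Delta,\qquad\text{so}\qquad\int_Qe^2d\mu\le\frac9{p_0}\int_Q\Delta^2dx .
$$

If $K\ge0$, then $|g_n|\le M$ and $e=|g_n-f|$. For a signed kernel, the error of the projected estimator is at most $e$.

(B) Since $p$ is bounded on $Q$, by (A.5) it suffices to show that $\inf_Qp_n\ge p_0/4$ with probability tending to one.

Let $K^-(t)=\inf_{\|y-t\|<\varepsilon}K(y)$. By dominated convergence, we can fix $\varepsilon\in(0,1)$ with $\int K^->3/4$. Define $p_n^-$ like $p_n$, with $K^-$ in place of $K$. Choose $O(h^{-d})$ points $y\in Q$ such that every $x\in Q$ has $\|x-y\|<\varepsilon h$ for one of them. For such a pair, $p_n(x)\ge p_n^-(y)$.

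In the integral $Ep_n^-(y)=\int K^-(t)p(y-ht)\,dt$, the region $\|t\|>1/h$ contributes at most $\sup_{\|t\|>1/h}\|t\|^d|K^-(t)|$ in absolute value, which tends to $0$. The remaining part tends to $p(y)\int K^-$ uniformly in $y\in Q$, because $p$ is bounded and uniformly continuous on the closed unit neighborhood of $Q$. Thus $Ep_n^-(y)\ge p_0/2$ for large $n$. The same argument for $|K^-|$ shows that the variables $h^{-d}K^-((y-X_i)/h)$ have uniformly bounded first absolute moments. They are bounded by $O(h^{-d})$, so their variances are $O(h^{-d})$.

We now use Bernstein's inequality (see Bennett, 1962). For i.i.d. variables with variance at most $\sigma^2$ that lie within $B$ of their mean, an average of $n$ falls below the mean by $\lambda$ or more with probability at most $\exp[-n\lambda^2/(2\sigma^2+2B\lambda/3)]$. With $\lambda=p_0/4$ it gives $P\{p_n^-(y)<p_0/4\}\le\exp(-cnh^d)$, where $c>0$ does not depend on $y$ or $n$. Since $nh^d/\log n\to\infty$, the sum of these probabilities over the $O(h^{-d})$ points tends to zero. ∎

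*Proof of Theorem 3.* (A) The KRE built from the first $n$ samples is such an estimator.

(B) For some $C$ and all large $n$, the event $\rho_Q^2(f,g_n)\le C\tau_n$ has positive probability. Any outcome in it provides a net in $\mathcal F_n$ with that error.

(C) The empirical error of $\hat f_{n,N}$ is at most that of the fixed net $g$ found in (B). The latter has expectation $E|Y-g(X)|^2=E|Y-f(X)|^2+\rho_Q^2(f,g)$. ∎

*Proof of Theorem 4.* With $L=\max\{G,2M\delta_0^{-\alpha}\}$, we have $|f(y)-f(x)|\le L\|y-x\|^\alpha$ for all $x\in Q$ and $y\in R^d$. Put $\psi(t)=\|t\|^{2\alpha}K(t)$. In the proof of Lemma 2, bound (A.3) directly by means of (A.2). This gives

$$
E\{|g_n(x)-f(x)|^2\mid X_1,\dots,X_n\}\le\frac{5\kappa M^2}{\nu(x)}+\frac{2L^2h^{2\alpha}}{\nu(x)}\sum_{j=1}^n\psi\Big(\frac{x-X_j}{h}\Big). \tag{A.6}
$$

Because $\psi(t)\le C(1+\|t\|)^{-d-(\eta-2\alpha)}$ and $\eta>2\alpha$, there is a constant $\Gamma$, independent of $y$ and $h$, such that

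$$
\sum_{\text{cubes }A}\ \sup_{x\in A}\psi\Big(\frac{x-y}{h}\Big)\le\Gamma .
$$

Take $X_0$ and $\nu_i$ as in the proof of Lemma 1. Grouping the indices $i$ by cubes gives $\sum_{i=0}^n\nu_i^{-1}\psi((X_i-X_j)/h)\le\Gamma$ for each $j$. Hence the $n+1$ identically distributed variables

$$
T_i=\frac1{\nu_i}\sum_{j=0}^n\psi\Big(\frac{X_i-X_j}{h}\Big)
$$

have sum at most $(n+1)\Gamma$, and $ET_0\le\Gamma$. Integrating (A.6) over $Q$, taking expectations, and using Lemma 1, we obtain

$$
E\rho_Q^2(f,g_n)\le\frac{5\kappa M^2J}{n+1}+2L^2\Gamma h^{2\alpha}.\qquad∎
$$
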